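# Average Case $L_\infty$-Approximation in the Presence of Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

We study uniform approximation of a Gaussian random function from $n$ values corrupted by independent noise with an arbitrary distribution. For every Gaussian measure of finite smoothness on a compact subset of $\mathbb R^d$, we show that the $n$th minimal average error is of order $\min_m\{a_m+(m\ln m/(Jn))^{1/2}\}$. Here $a_m$ is the minimal error for $m$ exact linear functionals and $J$ is the Fisher information of the noise. The only condition on the noise is $J<\infty$, and it is necessary. For smooth noise we prove more: for every Gaussian measure and every linear problem, the minimal error is asymptotically equal to that for Gaussian noise of variance $1/J$, even if observations are adaptive. For some other noise with $J<\infty$, adaption helps by an unbounded factor.

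## 1. INTRODUCTION AND MAIN RESULT

A basic question of information-based complexity is how the difficulty of a problem changes when exact observations are replaced by noisy ones. One would like a rule that takes the errors for exact information, together with a characteristic of the noise, and returns the errors for noisy information. We give such a rule for uniform approximation in the average case setting.

Let $D$ be a compact metric space, and let $\mu$ be a zero mean Gaussian measure on $C(D)$ with covariance kernel $R\not\equiv0$. A function $f\sim\mu$ is observed through

$$y_i=f(t_i)+x_i,\qquad 1\le i\le n.$$

The points $t_i\in D$ are chosen in advance and may repeat. The $x_i$ are independent of each other and of $f$, and have a known distribution $\nu$ on $\mathbb R$. For a fixed $1\le p<\infty$, the $n$th minimal error is

$$e(\nu;n)=\inf_{t_1,\dots,t_n}\ \inf_\varphi\ \big(\mathbb E\|f-\varphi(y)\|_\infty^p\big)^{1/p},$$

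where $\varphi:\mathbb R^n\to C(D)$ is any Borel map. We write $\asymp$ if the ratio of two quantities is eventually between positive constants, and $\approx$ if it tends to one.

For the $r$-fold Wiener measure on $[0,1]$ and $\nu=\mathcal N(0,\sigma^2)$, Plaskota [18] proved that

$$e(\nu;n)\asymp(\sigma^2/n)^{(2r+1)/(4r+4)}\ln^{1/2}n,\tag{1}$$

and that repetitive observations attain this order. His lower bound uses two special facts: the process splits into independent bridges, and the posterior distribution is Gaussian. For other Gaussian priors, uniform error bounds have been obtained under conditions on the design and on the eigenfunctions of $R$; see, e.g., Yang, Bhattacharya, and Pati [20].

For other noise one expects $1/\sigma^2$ to be replaced by the Fisher information

$$J=J(\nu)=\int (q')^2/q,$$

where $q$ is the density of $\nu$. We put $J=\infty$ if there is no absolutely continuous density. Asymptotic equivalence of experiments justifies this replacement for regular noise and univariate functions with Hölder exponent above $1/2$; see Grama and Nussbaum [8]. That theory breaks down at exponent $1/2$, see Brown and Zhang [5], so it does not reach the classical Wiener measure. The van Trees inequality needs only $J<\infty$, see Gassiat and Stoltz [7], but it bounds quadratic losses and misses the logarithm in (1).

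To state our result, let

$$a_m=\inf\Big\{\int\|f-Lf\|_\infty\,\mu(df):\ L\text{ bounded and linear},\ \operatorname{rank}L\le m\Big\}$$

be the average linear widths. We say that $\mu$ has *finite smoothness* if $D\subset\mathbb R^d$, the kernel $R$ is Hölder continuous, and $a_m\ge c(m+1)^{-\beta}$ for some $c,\beta>0$. No stationarity, Markov property, or regularity of $D$ is required. Define

$$\Lambda(\tau)=\min_{m\ge0}\Big\{a_m+\sqrt{\frac{m\ln(m+1)}{\tau}}\Big\}.$$

**Main Theorem.** *Let $\mu$ have finite smoothness. There are $c,C>0$, depending only on $\mu$ and $p$, such that for every distribution $\nu$ with $J<\infty$,*

$$c\,\Lambda(Jn)\le e(\nu;n)\le C\,\Lambda(Jn)\qquad\text{for } n\ge n_0(\mu,\nu,p).$$

*If $J=\infty$, then $\liminf_n e(\nu;n)/\Lambda(n)=0$.*

In particular, $a_m\asymp m^{-\alpha}\ln^\beta m$ implies

$$e(\nu;n)\asymp(Jn)^{-\alpha/(2\alpha+1)}(\ln n)^{(\alpha+\beta)/(2\alpha+1)}.$$

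Known widths give the following orders. In the last two rows, $D=[0,1]^d$ and $\alpha\in(0,1)$ is the Hurst index.

| Measure | $a_m$ | $e(\nu;n)$ |
|---|---|---|
| $r$-fold Wiener measure [15] | $m^{-(r+1/2)}\ln^{1/2}m$ | $(Jn)^{-(2r+1)/(4r+4)}\ln^{1/2}n$ |
| Lévy fractional Brownian motion [3] | $m^{-\alpha/d}\ln^{1/2}m$ | $(Jn)^{-\alpha/(2\alpha+d)}\ln^{1/2}n$ |
| Fractional Brownian sheet [13] | $m^{-\alpha}(\ln m)^{d(\alpha+1/2)-\alpha}$ | $(Jn)^{-\alpha/(2\alpha+1)}\ln^{d/2}n$ |

Thus the rate in (1) holds for a given noise if and only if its Fisher information is finite. The noise need not have any moments, and its density may vanish on intervals.

The upper bound is proved in Section 2 by repetitive observations. The lower bound is proved in Section 3. Since Kullback–Leibler distances between translates of $\nu$ may be infinite, we use an uncertainty principle in place of Fano's inequality. In Section 4 we show that for smooth noise even the asymptotic constant depends only on $J$, with no assumption on $\mu$, and we discuss adaption.

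## 2. THE UPPER BOUND

We begin with Gaussian noise of variable precision. With Section 4 in mind, we allow a bounded linear operator $S$ from $C(D)$ to a separable Banach space, not $\mu$-almost surely zero. We write $e_S(\nu;n)$ for the minimal error of approximating $Sf$.

Let $H$ be the reproducing kernel Hilbert space of $R$, and let $R_t=R(\cdot,t)$. A *design* is a finitely supported positive measure $\omega=\sum_iw_i\delta_{t_i}$. Its mass is $|\omega|=\sum_iw_i$. It represents observing $f(t_i)$ with Gaussian noise of variance $1/w_i$. The corresponding smoothing spline minimizes

$$\|h\|_H^2+\sum_iw_i(y_i-h(t_i))^2$$

and is linear in $y$. Its error has a zero mean Gaussian distribution $\mu_\omega$ with kernel

$$R_\omega(s,t)=\langle(I+M_\omega)^{-1}R_s,R_t\rangle_H,\qquad M_\omega=\sum_iw_i\,R_{t_i}\otimes R_{t_i};$$

see [17, Chap. 3]. The Hilbert space of $R_\omega$ is $H$ with the norm $\|h\|_\omega^2=\|h\|_H^2+\int h^2d\omega$. In particular, $(\mu_\omega)_{\omega'}=\mu_{\omega+\omega'}$. Put

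$$\mathcal E(\omega)=\Big(\int\|Sf\|^p\mu_\omega(df)\Big)^{1/p},\qquad \mathcal E^*(\tau)=\inf_{|\omega|\le\tau}\mathcal E(\omega),\qquad g(\tau)=\inf_{|\omega|\le\tau}\max_tR_\omega(t,t).$$

We use standard facts on Gaussian measures freely: Anderson's inequality, equivalence of moments, and the bounds of Sudakov and Dudley; see [14]. Moments of seminorms increase with the covariance, so

$$I+M_\omega\preceq\lambda(I+M_{\omega'})\quad\Longrightarrow\quad\mathcal E(\omega')\le\sqrt\lambda\,\mathcal E(\omega).\tag{2}$$

Hence, for $\lambda\ge1$,

$$\mathcal E^*(\lambda\tau)\le\mathcal E^*(\tau)\le\sqrt\lambda\,\mathcal E^*(\lambda\tau),\qquad \mathcal E^*(\tau)\ge\frac{\mathcal E^*(0)}{\sqrt{1+\tau\max_tR(t,t)}}.\tag{3}$$

The same inequalities hold for $\sqrt g$.

The first lemma is a version of the Kiefer–Wolfowitz argument [12]. For a related use of kernel D-optimal designs with exact information, see Neumayer and Ullrich [16].

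**Lemma 1.** *Suppose that all the functions $R_\omega(\cdot,t)$ lie within $\|\cdot\|_\omega$-distance $b$ of a subspace of dimension at most $m$. Then, for $\tau>0$,*

$$g(|\omega|+\tau)\le b^2+m/\tau.$$

*Proof.* Replacing $\mu$ by $\mu_\omega$, we may assume $\omega=0$. Let $D'\subset D$ be finite, and let $\omega'$ maximize $\ln\det(I+M_{\omega'})$ among designs of mass $\tau$ on $D'$. The derivative with respect to the weight at $t$ is $R_{\omega'}(t,t)$. Hence $\omega'$ is supported where this function is maximal on $D'$.

If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $M_{\omega'}$, then

$$\tau\max_{t\in D'}R_{\omega'}(t,t)=\int R_{\omega'}(t,t)\,\omega'(dt)=\sum_j\frac{\lambda_j}{1+\lambda_j}\le m+\sum_{j>m}\lambda_j\le m+\tau b^2.$$

Since $|R_{\omega'}(s,s)^{1/2}-R_{\omega'}(t,t)^{1/2}|\le\|R_s-R_t\|_H$, it remains to let $D'$ become dense. ∎

Sample continuity implies that the logarithm of the $\varepsilon$-covering number of $\{R_t\}$ in $H$ is $o(\varepsilon^{-2})$; see [14, Sect. 3.3]. So this set has a net of at most $n^{1/4}$ points with radius $o(\ln^{-1/2}n)$. By Lemma 1, for *every* $\mu$ there are designs $\omega_n$ with

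$$|\omega_n|\le\sqrt n,\qquad\gamma_n:=\max_tR_{\omega_n}(t,t)=o(1/\ln n).\tag{4}$$

**Lemma 2.** *Let $S$ be the identity. For every $\mu$ we have $\mathcal E^*(\tau)\ge c\Lambda(\tau)$ with an absolute constant $c>0$. If $\mu$ has finite smoothness, then, as $\tau\to\infty$,*

$$\mathcal E^*(\tau)\asymp\sqrt{g(\tau)\ln\tau}\asymp\Lambda(\tau),$$

*and there is $\kappa>0$ such that $\tau^{\kappa-1}\le g(\tau)\le\tau^{-\kappa}$ for large $\tau$.*

*Proof.* Let $|\omega|\le\tau$. Take an orthonormal basis $(h_j)$ of $H$ consisting of eigenvectors of $M_\omega$, with eigenvalues $\lambda_j$. Number it so that $\lambda_j\ge1$ exactly for $j\le m$. With independent standard normal $G_j$, the measure $\mu_\omega$ is the law of $\sum_j(1+\lambda_j)^{-1/2}G_jh_j$. Therefore

$$\sqrt2\,\mathcal E(\omega)\ge\max\Big\{\mathbb E\Big\|\sum_{j>m}G_jh_j\Big\|_\infty,\ \mathbb E\Big\|\sum_{j\le m}G_ju_j\Big\|_\infty\Big\},\qquad u_j=\lambda_j^{-1/2}h_j.$$

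The first expectation is at least $a_m$, as seen from $Lf=\sum_{j\le m}(\int fu_j\,d\omega)u_j$.

For the second, note that the $u_j$ are orthonormal in $L_2(\omega)$. So $u=(u_1,\dots,u_m)$ satisfies $\int|Pu|^2d\omega=\operatorname{rank}P$ for every orthogonal projection $P$ in $\mathbb R^m$. As in the Dvoretzky–Rogers lemma, we can choose $\lceil m/2\rceil$ vectors $u(t)$, each at distance at least $\sqrt{m/(2\tau)}$ from the span of the preceding ones. Sudakov's bound, applied to these vectors and $0$, shows that the second expectation is at least $c\sqrt{m\ln(m+1)/\tau}$. This proves the first claim.

Now let $\mu$ have finite smoothness. By Dudley's bound, there is $\alpha>0$ with

$$\mathbb E\sup_{|s-t|\le\delta}|f(s)-f(t)|\le C\delta^\alpha.\tag{5}$$

This holds under $\mu$, and hence under every $\mu_\omega$. A $\delta$-net of $D$ with $\delta^\alpha=1/\tau$ has polynomially many points in $\tau$. Since $g(\tau)\ge c/\tau$, we get

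$$\mathcal E^*(\tau)\le C\sqrt{g(\tau)\ln\tau}+C/\tau\le C'\sqrt{g(\tau)\ln\tau}.$$

Next, for $m\ge2$ choose $L$ of rank at most $m$ with $\mathbb E\|f-Lf\|_\infty\le2a_m$. By Sudakov's bound, the process $f-Lf$ has an $m$-point net of radius $Ca_m/\sqrt{\ln m}$ in its canonical metric. All the $R_t$ are thus within this distance of a subspace of dimension $2m$. Lemma 1 gives

$$g(\tau)\le Ca_m^2/\ln m+2m/\tau.\tag{6}$$

By (5) and a partition of unity, $a_m\le Cm^{-\alpha/d}$. So $\Lambda(\tau)\le\tau^{-c}$ for some $c>0$ and large $\tau$. The assumed lower bound on $a_m$ then forces the minimizer in $\Lambda(\tau)$ to satisfy $m\ge\tau^{c'}$ with $c'>0$. For this $m$, (6) gives $g(\tau)\ln\tau\le C\Lambda(\tau)^2$.

The three quantities are therefore of the same order. The bounds on $g$ follow from $\tau^{c'-1}\le\Lambda(\tau)^2\le\tau^{-2c}$. ∎

We next show that repetitions turn any noise into one that is no worse than Gaussian for all convex losses at once.

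**Lemma 3.** *Let $s^2>1/J$, where $J=\infty$ is allowed. There is $c>0$ with the following property. For all large $k$ there are a Borel map $U_k:\mathbb R^k\to\mathbb R$ and a set $\Omega_k\subset\mathbb R^k$ such that $\nu^k(\Omega_k)\ge1-e^{-ck}$,*

$$U_k(x_1+u,\dots,x_k+u)=U_k(x)+u,$$

*and, for $x\sim\nu^k$, $G\sim\mathcal N(0,1)$, and every convex $\Phi$,*

$$\mathbb E\big[\Phi(U_k(x))\mid x\in\Omega_k\big]\le\mathbb E\,\Phi(sG/\sqrt k).$$

*Proof.* By Huber [10, Sect. 4.4], $J$ is the supremum of $(\int\chi'd\nu)^2/\int\chi^2d\nu$ over compactly supported $C^1$ functions $\chi$ with $\int\chi^2d\nu>0$. After centering and scaling, we get a bounded $\chi$ with bounded and uniformly continuous derivative such that

$$\int\chi\,d\nu=0,\qquad\int\chi'd\nu=1,\qquad v:=\int\chi^2d\nu<s^2.$$

Fix $s_1^2\in(v,s^2)$. Choose small $\eta,\delta>0$ such that $v+\delta\|\chi\|_\infty\le(1-\eta)^2s_1^2$, and $|\chi'(a)-\chi'(b)|\le\eta/2$ for $|a-b|\le3\delta$.

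Take $u_0$ in the support of $\nu$, and a level strictly between $\nu(-\infty,u_0-\delta]$ and $\nu(-\infty,u_0+\delta]$. Let $U^0(x)$ be the empirical quantile at this level, minus $u_0$. Let $V_k(x)$ be the smallest root of

$$\sum_j\chi(x_j-u)=0,\qquad|u-U^0(x)|\le2\delta,$$

or $U^0(x)$ if there is none. Then $V_k$ commutes with translations. With bars denoting sample means, define $\Omega_k$ by

$$|U^0|\le\delta,\qquad|\overline{\chi'}-1|\le\eta/2,\qquad|\overline\chi|\le(1-\eta)\delta.$$

Hoeffding's inequality gives the bound on its probability.

On $\Omega_k$, the function $u\mapsto k^{-1}\sum_j\chi(x_j-u)$ has derivative at most $-(1-\eta)$ on $[-3\delta,3\delta]$. So $V_k$ is its only root there, and $|V_k|\le|\overline\chi|/(1-\eta)\le\delta$. By the mean value theorem and the central limit theorem, $\sqrt kV_k\to\mathcal N(0,v)$ in distribution. Bernstein's inequality, needed only for $z\le\delta\sqrt k$, gives

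$$\mathbb P(\sqrt k|V_k|>z\mid\Omega_k)\le4e^{-z^2/(2s_1^2)},\qquad z\ge0.$$

Hence $b_k=\mathbb E[V_k\mid\Omega_k]=o(k^{-1/2})$. Put $U_k=V_k-b_k$, and let $Z_k$ have the conditional law of $\sqrt kU_k$ given $\Omega_k$.

For large $k$ we have

$$\mathbb E(\pm Z_k-z)_+\le\mathbb E(sG-z)_+,\qquad z\ge0.$$

For $z$ beyond a fixed $z_0$, this follows from the tail bound and $s_1<s$. On $[0,z_0]$ it follows from uniform convergence of the left side to $\mathbb E(\sqrt vG-z)_+$, which is strictly smaller than the right side. Since $\mathbb EZ_k=0$, these inequalities imply the comparison for all convex functions. ∎

**Theorem 1.** *For arbitrary $\mu$, $S$, and $\nu$, and every $\sigma^2>1/J$,*

$$\limsup_{n\to\infty}\frac{e_S(\nu;n)}{\mathcal E^*(n/\sigma^2)}\le1.$$

*Proof.* Fix $s^2\in(1/J,\sigma^2)$ and a small $\varepsilon>0$ with $(1+\varepsilon)s^2<\sigma^2$. Add $\omega_n$ from (4) to a nearly optimal design. We get $\omega=\sum_iw_i\delta_{t_i}$ with

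$$|\omega|\le n/\sigma^2+\sqrt n,\qquad R_\omega(t,t)\le\gamma_n,\qquad\mathcal E(\omega)\le(1+\varepsilon)\mathcal E^*(n/\sigma^2).$$

We first reduce the number of points. We use the Batson–Spielman–Srivastava theorem [4] in the form of Cohen, Nelson, and Woodruff [6, Sect. 4]: if finitely many vectors satisfy $\|\sum_iu_i\otimes u_i\|\le2$ and $\sum_i|u_i|^2\le T$, where $T\ge1$, then there are $c_i\ge0$, at most $CT/\varepsilon^2$ of them nonzero, with

$$\Big\|\sum_i(c_i-1)\,u_i\otimes u_i\Big\|\le\varepsilon.$$

Apply this in $H\oplus\mathbb R$ to

$$u_i=\sqrt{w_i}\,\big((I+M_\omega)^{-1/2}R_{t_i},\ |\omega|^{-1/2}\big),\qquad T=|\omega|\gamma_n+1.$$

The design $\omega'=\sum_ic_iw_i\delta_{t_i}$ has $m=o(n/\ln n)$ points. The two diagonal blocks give

$$I+M_{\omega'}\succeq(1-\varepsilon)(I+M_\omega),\qquad|\omega'|\le(1+\varepsilon)|\omega|.$$

Choose integers $\ell_n$ with $\ell_n/\ln n\to\infty$ and $m\ell_n=o(n)$. At each point of $\omega'$ make $k_i=\lceil s^2c_iw_i\rceil+\ell_n$ observations. For large $n$, their total number is at most $n$.

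Applying $U_{k_i}$ to the observations at $t_i$ gives $f(t_i)+\zeta_i$, where $\zeta_i$ depends only on the noise at $t_i$. Let $\varphi$ be $S$ applied to the smoothing spline for these values, with weights $k_i/s^2$.

Let $\Omega$ be the event that the noise at each $t_i$ lies in $\Omega_{k_i}$. Given $\Omega$, the function $f$ and the $\zeta_i$ are independent. Moreover, $\|Sf-\varphi\|^p$ is convex in each $\zeta_i$. We may thus replace the $\zeta_i$ one at a time by Gaussian variables. Lemma 3 and (2) give

$$\mathbb E\big[\|Sf-\varphi\|^p\mid\Omega\big]\le\mathcal E(\omega')^p\le(1-\varepsilon)^{-p/2}\mathcal E(\omega)^p.$$

Finally, replace $\varphi$ by $0$ when $\|\varphi\|>2n$. This does not increase the error if $\|Sf\|\le n$, and the new error is always at most $\|Sf\|+2n$. The event $\Omega^c\cup\{\|Sf\|>n\}$ has probability smaller than every power of $1/n$. By (3), its contribution is negligible. Letting $\varepsilon\to0$ completes the proof. ∎

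## 3. THE LOWER BOUND

We take the Fourier transform of the square root of the joint density of the unknown and the data. If the unknown can be recovered in the maximum norm, the resulting frequency has to be spread over a torus. We then show that it is not.

Two ingredients are classical. Fisher information is a multiple of the variance of this frequency; see Stam [19]. A narrow wave packet has uniformly distributed modular momentum; see Aharonov, Pendleton, and Petersen [1].

Let $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. We write $|B|$ for the normalized Haar measure of $B\subset\mathbb T^N$, and identify $B$ with a periodic subset of $\mathbb R^N$.

**Lemma 4.** *Let $(\theta,y)\in\mathbb R^N\times\mathbb R^n$ have density $\Psi^2$, where $\Psi\ge0$. Let $K$ be a random vector with characteristic function*

$$z\mapsto\iint\Psi(\theta+z,y)\Psi(\theta,y)\,d\theta\,dy.$$

*Then, for every estimator $\hat\theta$, every $\delta>0$, and every Borel set $B\subset\mathbb T^N$,*

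$$\mathbb P\big(\|\theta-\hat\theta(y)\|_\infty<\delta/2\big)^{1/2}\le|B|^{1/2}+\mathbb P(\delta K\notin B)^{1/2}.$$

*Proof.* Let $\mathcal F$ be the unitary Fourier transform in $\theta$. Then $K$ has density $\int|\mathcal F\Psi(k,y)|^2dy$. Let $\Psi_1$ be $\Psi$ times the indicator of $\{\|\theta-\hat\theta(y)\|_\infty<\delta/2\}$. The probability of this event is $s=\|\Psi_1\|_2^2$.

For nonzero $z\in\delta\mathbb Z^N$ we have $\Psi_1(\theta+z,y)\Psi_1(\theta,y)=0$. Consider the image of the measure $|\mathcal F\Psi_1|^2dk\,dy$ under $(k,y)\mapsto\delta k\bmod2\pi$. All its nonconstant Fourier coefficients vanish, so it is $s$ times Haar measure.

Splitting the inner product according to whether $\delta k\in B$, we obtain

$$s=\langle\mathcal F\Psi,\mathcal F\Psi_1\rangle\le(s|B|)^{1/2}+\big(s\,\mathbb P(\delta K\notin B)\big)^{1/2}.\qquad∎$$

**Lemma 5.** *There are numbers $\varepsilon_N\to0$ with the following property. Let $K=\xi_0+\xi_1+\dots+\xi_n$ be a sum of independent symmetric random vectors in $\mathbb R^N$. Suppose that $\xi_0$ is Gaussian, and that each $\xi_i$ with $i\ge1$ takes values in a one-dimensional subspace and satisfies $\mathbb E|\xi_i|^2\le1$. Suppose also that*

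$$\max_j\mathbb EK_j^2\le\tfrac1{10}\ln N,\qquad\ln(n+1)\le N^{1/10}.$$

*Then there is $B\subset\mathbb T^N$ with $|B|\le\varepsilon_N$ and $\mathbb P(K\notin B)\le\varepsilon_N$.*

*Proof.* We may assume that $N$ is large. All estimates below depend only on $N$.

The covariance matrix $\Sigma$ of $K$ has trace at most $N\ln N$. Let $Q$ be its spectral projection for the eigenvalues not exceeding $N^{1/2}$. Define

$$\eta_0=Q\xi_0,\qquad\eta_i=Q\xi_i\,\mathbf 1\{|\xi_i|^2\le N^{1/2}\}\quad(i\ge1),\qquad L=\sum_{i\ge0}\eta_i.$$

The $\eta_i$ are independent and symmetric. Their covariance matrices $C_i$ satisfy $\sum_iC_i\preceq Q\Sigma Q$, and so

$$\sum_iC_i\preceq\Sigma,\qquad\sum_iC_i\preceq N^{1/2}I.\tag{7}$$

*The vector $K-L$ has few possible positions.* The dimension of $\ker Q$ is at most $N^{1/2}\ln N$. So is the expected number of $i\ge1$ with $|\xi_i|^2>N^{1/2}$. Also $\mathbb E|K-L|^2\le4N\ln N$.

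Put $k=\lfloor N^{3/5}\rfloor$. With probability $1-o(1)$, the vector $K-L$ has length at most $N$ and lies in the sum of $\ker Q$ and at most $k$ of the given lines. It is then within distance $1$ of a deterministic set $Z$ with

$$\#Z\le(n+1)^k(3N)^{2k}\le\exp(2N^{7/10}).$$

*The vector $L$ is biased modulo $2\pi$.* Let $F(u)=\sum_{j=1}^N\cos u_j$. We use $\cos a\ge1-a^2/2$ and $1-s/2\ge e^{-s}$ for $0\le s\le1$. By independence, symmetry, and (7),

$$\mathbb E\cos L_j=\prod_{i\ge0}\mathbb E\cos\eta_{ij}\ge\exp(-\mathbb EL_j^2)\ge N^{-1/10}.$$

Thus $\mathbb EF(L)\ge N^{9/10}$.

By the Efron–Stein inequality, $\operatorname{Var}F(L)\le\sum_i\mathbb E\operatorname{Var}_iF(L)$, where $\operatorname{Var}_i$ is the variance in $\eta_i$ alone. The Gaussian Poincaré inequality bounds the term $i=0$ by $\mathbb E|C_0^{1/2}\nabla F(L)|^2$. For $i\ge1$, expand $F$ around $L-\eta_i$. Since $\nabla F$ is $1$-Lipschitz and $\|C_i\|\le1$,

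$$\begin{aligned}\mathbb E\operatorname{Var}_iF(L)&\le2\,\mathbb E|C_i^{1/2}\nabla F(L-\eta_i)|^2+\tfrac12\mathbb E|\eta_i|^4\\&\le4\,\mathbb E|C_i^{1/2}\nabla F(L)|^2+(4+N^{1/2})\,\mathbb E|\eta_i|^2.\end{aligned}$$

Using (7) and $|\nabla F|^2\le N$, we get

$$\operatorname{Var}F(L)\le4N^{3/2}+(4+N^{1/2})N\ln N=o(N^{9/5}).$$

Hence $F(L)\ge\frac34N^{9/10}$ with probability $1-o(1)$.

*The set $B$.* Let

$$B=\big\{u\in\mathbb T^N:\ F(u-z)\ge\tfrac12N^{9/10}\text{ for some }z\in Z\big\}.$$

Since $F$ is $\sqrt N$-Lipschitz, $K\in B$ with probability $1-o(1)$. By Hoeffding's inequality, $|B|\le\#Z\cdot\exp(-N^{4/5}/8)=o(1)$. ∎

These lemmas give a lower bound that holds with probability tending to one.

**Theorem 2.** *Let $\mu$ have finite smoothness. There is $c=c(\mu)>0$ such that, for every $\nu$ with $J<\infty$,*

$$\lim_{n\to\infty}\ \sup_{t_1,\dots,t_n}\ \sup_\varphi\ \mathbb P\big(\|f-\varphi(y)\|_\infty<c\,\Lambda(Jn)\big)=0.$$

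*Proof.* Given $t_1,\dots,t_n$, put

$$\tau=Jn,\qquad\omega=J\sum_i\delta_{t_i},\qquad g=g(2\tau),\qquad N=\lfloor\tau^{\kappa/2}\rfloor,\qquad\delta^2=\tfrac15\,g\ln N,$$

with $\kappa$ as in Lemma 2. By that lemma, for large $n$,

$$N\le\tau g/2,\qquad J\delta^2N\le1,\qquad\ln(n+1)\le N^{1/10},\qquad\delta/2\ge c\,\Lambda(\tau).\tag{8}$$

We first construct $N$ functions that are hard to detect from the data. By Lemma 1, for every subspace of dimension at most $N$, some $R_\omega(\cdot,t)$ has squared $\|\cdot\|_\omega$-distance at least $g-N/\tau\ge g/2$ from it.

Choose $s_1,\dots,s_N\in D$ maximizing $\det(R_\omega(s_j,s_l))$. The maximum is positive. Let $r_{j,t}$ be the component of $R_\omega(\cdot,t)$ orthogonal to all $R_\omega(\cdot,s_l)$ with $l\ne j$. Then $t=s_j$ maximizes $\|r_{j,t}\|_\omega^2$, and the maximum is at least $g/2$.

Put $h_j=r_{j,s_j}/\|r_{j,s_j}\|_\omega^2$. Since $h_j(t)=\langle h_j,r_{j,t}\rangle_\omega$, we have

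$$h_j(s_l)=\mathbf 1\{j=l\},\qquad\|h_j\|_\infty\le1,\qquad\|h_j\|_H^2+J\sum_ih_j(t_i)^2\le2/g.\tag{9}$$

Let $\Gamma=(\langle h_j,h_l\rangle_H)$. We can write $f=\sum_j\theta_jh_j+f^\perp$, where $\theta\sim\mathcal N(0,\Gamma^{-1})$ is independent of $f^\perp$. Condition on $f^\perp$ and subtract its values from the data. The observations become

$$y_i=\langle v_i,\theta\rangle+x_i,\qquad v_i=(h_1(t_i),\dots,h_N(t_i)).$$

Since $\theta_j=f(s_j)-f^\perp(s_j)$, every approximation to $f$ yields an estimator of $\theta$ whose error in the maximum norm is no larger.

We apply Lemma 4 to $(\theta,y)$. As $J<\infty$, the function $\sqrt q$ has a square integrable derivative, with $\int((\sqrt q)')^2=J/4$. Let $P_1,\dots,P_n$ be independent with density $|\mathcal F\sqrt q|^2$. They are symmetric, and $\mathbb EP_i^2=J/4$.

Integrating first in $y$ and then in $\theta$, we find that the characteristic function in Lemma 4 is

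$$e^{-\langle\Gamma z,z\rangle/8}\prod_{i=1}^n\int\sqrt{q(x)\,q(x-\langle v_i,z\rangle)}\,dx.$$

Therefore we can take

$$K=K^0+\sum_{i=1}^nP_iv_i,$$

with an independent $K^0\sim\mathcal N(0,\Gamma/4)$. By (8) and (9),

$$\mathbb E(\delta K_j)^2\le\frac{\delta^2}{2g}=\frac{\ln N}{10},\qquad\mathbb E|\delta P_iv_i|^2\le\frac{J\delta^2N}4\le1.$$

So Lemma 5 applies to $\delta K$. By Lemma 4, the probability of an error smaller than $\delta/2$ is at most $4\varepsilon_N$. This bound does not depend on the points, on $\varphi$, or on $f^\perp$. ∎

*Proof of the Main Theorem.* For $J<\infty$, the lower bound follows from Theorem 2. The upper bound follows from Theorem 1 with $\sigma^2=2/J$, together with (3) and Lemma 2.

Let $J=\infty$. Theorem 1 and Lemma 2 give $e(\nu;n)\le C\Lambda(kn)$ for every fixed integer $k\ge1$ and all large $n$, with $C$ independent of $k$. Suppose that $e(\nu;n)\ge c\Lambda(n)$ for all large $n$. Then, for some $n$ and all $j$,

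$$\Lambda(k^jn)\ge(c/C)^j\Lambda(n).$$

For large $k$, this contradicts the polynomial decay of $\Lambda$. ∎

## 4. ADAPTIVE OBSERVATIONS AND ASYMPTOTIC CONSTANTS

We now let $t_i$ be a Borel function of $y_1,\dots,y_{i-1}$, and denote the minimal error for $n$ such observations by $e_S^{\rm ad}(\nu;n)$. Kadane, Wasilkowski, and Woźniakowski [11] showed that adaption does not help for additive Gaussian noise, and that it can help for other noise.

The next theorem shows that all smooth noise behaves asymptotically like Gaussian noise. It covers, for instance, the Cauchy, Student, and logistic distributions. Finite smoothness of $\mu$ is not assumed.

**Theorem 3.** *Let $\nu$ have density $e^{-\psi}$, where $\psi\in C^2(\mathbb R)$ and $\psi''$ is bounded. Then $J<\infty$, and for arbitrary $\mu$ and $S$,*

$$e_S^{\rm ad}(\nu;n)\approx e_S(\nu;n)\approx e_S\big(\mathcal N(0,1/J);n\big)\approx\mathcal E^*(Jn).$$

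*Proof.* Taylor's formula and $\int e^{-\psi(x+u)}dx=1$ give

$$\int e^{-u\psi'}d\nu\le e^{\|\psi''\|_\infty u^2/2},\qquad u\in\mathbb R.$$

So $J<\infty$, and integration by parts gives $\int\psi''d\nu=J$.

The Gaussian distribution satisfies the hypothesis. By Theorem 1 and (3), it therefore suffices to prove that $e_S^{\rm ad}(\nu;n)\ge(1-o(1))\mathcal E^*(Jn)$. Fix $0<\varepsilon<1/2$. All limits below are uniform over adaptive algorithms.

*Step 1. Reduction to small functions.* With $\omega_n$ from (4), $\mu$ is the convolution of $\mu_{\omega_n}$ with another Gaussian measure. Conditioning on the second summand, we see that it suffices to bound the error for $f\sim\mu_{\omega_n}$.

Under these measures $\|f\|_\infty\to0$ in probability. Indeed, the variances tend to zero, and the expected modulus of continuity is at most that under $\mu$.

For given $y$, apply the Gram–Schmidt process in $\|\cdot\|_{\omega_n}$ to the functions $R_{\omega_n}(\cdot,t_i)$. Call the results $h_1,\dots,h_n$, with $h_i=0$ in case of linear dependence. The vector $v_i=(h_j(t_i))_j\in\mathbb R^n$ depends only on $y_1,\dots,y_{i-1}$, and $|v_i|^2\le\gamma_n$.

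By Bayes' formula, the law of $f$ given $y$ is that of $\sum_j\theta_jh_j+f^\perp$. Here $f^\perp$ is the zero mean Gaussian part of the prior that vanishes at all the $t_i$. The vector $\theta$ is independent of it and has law $\pi\propto e^{-V}$, where

$$V(\theta)=\tfrac12|\theta|^2+\sum_i\psi(y_i-\langle v_i,\theta\rangle).$$

*Step 2. Bounds on the Hessian.* Let $w_i^+$ and $w_i^-$ be the maximum and minimum of $\psi''$ on $[x_i-2\delta,x_i+2\delta]$. Choose $\delta>0$ so small that $\mathbb Ew_i^+<J+\varepsilon$ and $\mathbb Ew_i^->0$.

Let $w_i$ stand for either $w_i^+-J-\varepsilon$ or $-w_i^-$. It is bounded, has negative mean, and is independent of $v_1,\dots,v_i$ and $w_1,\dots,w_{i-1}$. Choose $\lambda>0$ such that $\mathbb Ee^{uw_i}\le1$ for $0\le u\le\lambda$. Then the conditional expectation of $\exp(\lambda w_iv_iv_i^T/\gamma_n)$ is $\preceq I$.

As in Ahlswede and Winter [2], repeated use of the Golden–Thompson inequality gives

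$$\mathbb E\operatorname{tr}\exp\Big(\frac\lambda{\gamma_n}\sum_iw_iv_iv_i^T\Big)\le n.$$

Hence $\sum_iw_iv_iv_i^T\preceq\varepsilon I$, except with probability at most $ne^{-\lambda\varepsilon/\gamma_n}$. This tends to zero by (4).

Modify each function $u\mapsto\psi(y_i-u)$ outside $[-\delta,\delta]$ so that it remains $C^2$ and is quadratic on both half-lines. Let $\widetilde V$ be the resulting modification of $V$. If $\|f\|_\infty\le\delta$, the $i$th modified function has second derivative in $[w_i^-,w_i^+]$ everywhere. So, for $y$ in a set of probability $1-o(1)$,

$$(1-\varepsilon)I\preceq\nabla^2\widetilde V\preceq A:=(1+\varepsilon)\Big(I+(J+\varepsilon)\sum_iv_iv_i^T\Big)\quad\text{on }\mathbb R^n.\tag{10}$$

*Step 3. The modification is negligible.* Let $U=\{\theta:\max_i|\langle v_i,\theta\rangle|\le\delta\}$ and $U_0=U/8$. Since $\|f\|_\infty\to0$ in probability, we have $\pi(U_0)\ge1-\varepsilon/2$ with probability $1-o(1)$. Fix $y$ for which this and (10) hold.

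The probability measure $\widetilde\pi\propto e^{-\widetilde V}$ is log-concave and is proportional to $\pi$ on $U$. Thus $\widetilde\pi(U\setminus U_0)\le\varepsilon\widetilde\pi(U_0)$. For $s\ge1$ let $B_s=2sU\setminus sU$. Then

$$\Big(1-\frac1{4s}\Big)U_0+\frac1{4s}B_s\subset U\setminus U_0,$$

and log-concavity gives $\widetilde\pi(B_s)\le\varepsilon^{4s}$. Summing over $s=1,2,4,\dots$, we get $\widetilde\pi(U^c)\le\varepsilon$. Hence $\pi$ and $\widetilde\pi$ differ by at most $\varepsilon$ on every event.

*Step 4. Comparison with a Gaussian measure.* We use Hargé's inequality [9]: if $\gamma$ is a Gaussian measure on $\mathbb R^n$, $\ell\ge0$ is log-concave, and the normalized measure $\ell\gamma$ has the same mean as $\gamma$, then

$$\int\Phi\,\ell\,d\gamma\le\int\Phi\,d\gamma\int\ell\,d\gamma\qquad\text{for every convex }\Phi\ge0.$$

For $s,T>0$, take the log-concave function

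$$\ell(\theta)=\mathbf 1\{|\theta|\le T\}\ \mathbb P_{f^\perp}\Big(\Big\|S\Big(\sum_j\theta_jh_j+f^\perp\Big)-\varphi(y)\Big\|\le s\Big).$$

We may assume that it is not almost everywhere zero. Choose $z$ maximizing $\int\ell\,d\gamma$ among the measures $\gamma=\mathcal N(z,A^{-1})$. Differentiation in $z$ shows that the normalized measure $\ell\gamma$ has mean $z$.

By (10), $\Phi=d\widetilde\pi/d\gamma$ is log-convex, and hence convex. The inequalities of Hargé and Anderson give

$$\int\ell\,d\widetilde\pi\le\int\ell\,d\gamma\le\mathbb P(\|Z\|\le s),$$

where $Z=S(\sum_j\theta_jh_j+f^\perp)$ with $\theta\sim\mathcal N(0,A^{-1})$. Letting $T\to\infty$ and using Step 3, we obtain

$$\mathbb P\big(\|Sf-\varphi(y)\|>s\mid y\big)\ge\big(\mathbb P(\|Z\|>s)-\varepsilon\big)_+.$$

Integration in $s$ and the Cauchy–Schwarz inequality yield

$$\mathbb E\big[\|Sf-\varphi(y)\|^p\mid y\big]\ge\mathbb E\|Z\|^p-\big(\varepsilon\,\mathbb E\|Z\|^{2p}\big)^{1/2}\ge(1-C_p\sqrt\varepsilon)\,\mathbb E\|Z\|^p.$$

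By the definition of $A$,

$$\sqrt{1+\varepsilon}\,\big(\mathbb E\|Z\|^p\big)^{1/p}\ge\mathcal E\Big(\omega_n+(J+\varepsilon)\sum_i\delta_{t_i}\Big)\ge\mathcal E^*\big((J+\varepsilon)n+\sqrt n\big).$$

The last bound does not depend on $y$. It remains to average over $y$, apply (3), and let $\varepsilon\to0$. ∎

Finite Fisher information alone does not suffice in Theorem 3, even for the order of the error.

**Theorem 4.** *Let $\mu$ be the classical Wiener measure on $C([0,1])$, and let $S$ be the identity. There is a distribution $\nu$ with $J<\infty$ such that $e(\nu;n)\asymp n^{-1/4}\ln^{1/2}n$, whereas for infinitely many $n$,*

$$e^{\rm ad}(\nu;n)\le C\,n^{-1/4}(\ln n)^{1/4}(\ln\ln n)^{1/2}.$$

*Proof.* Let $\xi$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$. For $j\ge1$ put $h_j=\exp(-2^j)$ and $\beta_j=h_j^2/j^2$. Put also $h_0=1$ and $\beta_0=1-\sum_{j\ge1}\beta_j$.

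Let the noise equal $10j+h_j\xi$ with probability $\beta_j$. In that case we say that it has type $j$. The types have disjoint supports, so $J=\pi^2\sum_j\beta_j/h_j^2<\infty$. The order of $e(\nu;n)$ follows from the Main Theorem.

Fix a large $j$, and put

$$h=h_j,\qquad m=\lceil h^{-2}\ln(1/h)\rceil,\qquad n=\lceil2m/\beta_j\rceil.$$

Starting from $f(0)=0$, visit the points $1/m,2/m,\dots,1$ in turn. Suppose that the previous value is known within $h$, and that the increment of $f$ is at most $1$ in absolute value. Then the type of the noise can be read off from each observation. Repeat the observation until type $j$ occurs. This determines the current value within $h$.

The procedure succeeds with $n$ observations unless some increment exceeds $1$, or fewer than $m$ of the $n$ noise variables have type $j$. These events have total probability at most $2me^{-m/2}+e^{-m/4}$.

Clip the estimated values to $[-m,m]$, set any missing values to zero, and interpolate linearly. The error is $O(h+\sqrt{\ln m/m})=O(h)$. Since $n\asymp j^2h^{-4}\ln(1/h)$ and $j\asymp\ln\ln n$, the claim follows. ∎

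*Remark.* Theorem 4 shows that Theorem 2 cannot be proved by an argument that applies equally to adaptive observations. For non-adaptive observations, Theorem 1 gives $e_S(\nu;n)\le(1+o(1))\mathcal E^*(Jn)$ whenever $J<\infty$. We have proved asymptotic equality only for the noise in Theorem 3. Whether it holds for every noise with finite Fisher information remains open.
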